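# The sharp threshold for almost sure convergence of Adam on tame objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the iterates of Adam converge on *tame* objectives, a nonconvex and nonsmooth class that contains the training losses of ReLU networks. Let the step size be $k^{-\gamma}$ and the second-moment parameter be $1-k^{-\delta}$, with $\frac12<\gamma\le1$ and $0<\delta\le1$. If $2\gamma+\delta>2$, then almost surely every bounded run converges to a single critical point, and the value at the last iterate converges faster than the reciprocal of the sum of the step sizes. If $2\gamma+\delta\le2$, there is an average of eight losses, itself convex, on which Adam stays bounded and approaches the set of minimizers but does not converge. In particular, when the second moment is updated at the rate of the step size, the critical exponent is $2/3$ rather than the Robbins–Monro exponent $1/2$. The positive result holds for all uniformly positive and bounded preconditioners of slowly growing total variation, and covers AMSGrad for every $\gamma>\frac12$.

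## 1 Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_s[f_s(x)],$$
where only gradients of sampled losses $f_s$ are available. In deep learning, $f$ is neither convex nor smooth, and its critical points form continua. The usual method is Adam (Kingma and Ba, 2015), and its output is the last iterate. We ask whether this iterate has a limit.

### 1.1 Contributions and Background

Table 1 collects our results. Throughout, $\eta_k$ is the step size, $t_k=\sum_{j<k}\eta_j$, and $1-\rho_k$ is the second-moment parameter of Adam, usually written $\beta_2$.

**Almost sure convergence of the last iterate.** For smooth convex losses, Sebbouh, Gower and Defazio (2021) showed that the last iterate of the stochastic heavy ball method (SHB), with suitable growing momentum, converges almost surely, with $f(x_k)-\min f=o(1/t_k)$. For smooth objectives with a Łojasiewicz inequality and $\eta_k=k^{-\gamma}$, convergence of bounded runs of stochastic gradient descent (SGD) was proved for $\gamma>3/4$ by Tadić (2015). It was proved for $\gamma>2/3$, including momentum, by Dereich and Kassing (2021) and Qiu et al. (2024). For nonsmooth tame objectives, Davis et al. (2020) proved that accumulation points are critical. Lai and Song (2025) proved convergence of the deterministic subgradient method with steps of order $1/k$; see also Chzhen and Schechtman (2026).

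For Adam with persistent noise, Barakat and Bianchi (2021) proved convergence to the critical *set* for smooth objectives, and Xiao et al. (2024) did so for nonsmooth ones. Both take $\rho_k$ of the order of $\eta_k$, and both let the momentum parameter tend to one. Liu (2026) also studies Adam in the nonsmooth setting. We know of no earlier theorem giving a single limit point for stochastic Adam on nonsmooth objectives with non-isolated critical points.

*Contributions.* **1.** We prove that bounded runs of Adam and RMSProp converge almost surely when $2\gamma+\delta>2$. The rate $o(1/t_k)$ holds at the last iterate, without convexity or smoothness. **2.** The theorem allows general matrix preconditioners. For AMSGrad it holds for all $\gamma>1/2$, whatever the second-moment parameter.

**Non-convergence of Adam.** Reddi et al. (2018) showed that with constant $\rho_k$, Adam can approach the wrong point, and proposed AMSGrad as a remedy. Another remedy is to let $\rho_k\to0$. In that regime, the series $\sum_k\eta_k\sqrt{\rho_k}$ appears as an error term in the gradient bounds of Zou et al. (2019).

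*Contributions.* We show that, for polynomial schedules, this series decides convergence of the iterates. When it diverges, Adam can travel forever inside a bounded set of minimizers. Noise-induced motion along minimizers is known for SGD, where it is of order $\eta_k^2$ per step (Li et al., 2022), hence summable for $\gamma>1/2$. The motion we find comes from the memory of the preconditioner, and has order $\eta_k\sqrt{\rho_k}$.

| Algorithm | Parameters ($\frac12<\gamma\le1$) | Bounded runs | Values at the last iterate | Ref. |
|---|---|---|---|---|
| Adam, RMSProp | $2\gamma+\delta>2$ | converge a.s. | $o(1/t_k)$ | Cor. 2.4 |
| Adam, RMSProp | $2\gamma+\delta\le2$ | need not converge | | Thm. 3.1 |
| AMSGrad, SGD, SHB | any $\gamma$ | converge a.s. | $o(1/t_k)$ | Cor. 2.4 |

*Table 1. Results for $\eta_k=k^{-\gamma}$, $\rho_k=k^{-\delta}$ and fixed momentum.*

### 1.2 Assumptions and general consequences

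Fix a polynomially bounded o-minimal structure on the real field (van den Dries and Miller, 1996). *Definable* refers to this structure. Examples are the semialgebraic sets, the globally subanalytic sets, and the extension of either by real powers (Miller, 1994b).

**Assumption 1.1.** The function $f$ is locally Lipschitz. The map $D:\mathbb R^d\rightrightarrows\mathbb R^d$ is locally bounded, with nonempty values and closed graph. The restrictions of $f$ and $D$ to every ball are definable. For every absolutely continuous curve $c$ and almost every $s$,
$$(f\circ c)'(s)=\langle g,c'(s)\rangle\quad\text{for all }g\in D(c(s)).\tag{1}$$

Thus $D$ is a *conservative field* in the sense of Bolte and Pauwels (2021). We call $x$ *critical* if $0\in\operatorname{conv}D(x)$. One may take $D$ to be the Clarke subdifferential (Davis et al., 2020).

**Assumption 1.2.** The stochastic gradient is $\hat g_k=g_k+\xi_k$. For a filtration $(\mathcal F_k)$, the vectors $x_k$ and $g_k\in D(x_k)$ are $\mathcal F_k$-measurable, $\xi_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. Moreover, $|\xi_k|$ is bounded by a locally bounded function of $x_k$.

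Both assumptions hold for independently sampled minibatches from a finite dataset, when the losses are compositions of analytic and locally Lipschitz semialgebraic maps and gradients are computed by backpropagation (Bolte and Pauwels, 2021). This includes ReLU, max-pooling, softmax and cross-entropy.

### 1.3 Adam and a variable-metric viewpoint

Fix $\beta\in[0,1)$ and a starting index $k_0\ge1$. Given symmetric positive definite matrices $Q_k$, consider
$$\boxed{m_k=\beta m_{k-1}+(1-\beta)\hat g_k,\qquad x_{k+1}=x_k-\eta_kQ_k^{-1}m_k.}\tag{2}$$
With $\varepsilon>0$, $\rho_k\in(0,1]$ and coordinatewise operations, Adam is the choice
$$\boxed{v_k=(1-\rho_k)v_{k-1}+\rho_k\hat g_k^2,\qquad Q_k=\operatorname{diag}(\sqrt{v_k}+\varepsilon).}\tag{Adam}$$
RMSProp is the case $\beta=0$. AMSGrad replaces $v_k$ in $Q_k$ by $\max_{j\le k}v_j$. The choice $Q_k=I$ gives SGD and SHB.

**Proposition 1.3.** For $i<j$, the iterates of (2) satisfy
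$$Q_i(x_j-x_i)+\sum_{k=i}^{j-1}\eta_k\hat g_k=-\sum_{k=i+1}^{j-1}(Q_k-Q_{k-1})(x_j-x_k)+\frac{\beta}{1-\beta}\sum_{k=i}^{j-1}\eta_k(m_k-m_{k-1}).$$

Here the noise appears without the preconditioner, so their correlation causes no difficulty. Adaptivity enters only through the variation of $Q_k$.

## 2 Almost sure convergence rates for adaptive methods

### 2.1 An energy inequality

A nonsmooth objective has no one-step descent inequality. We replace it by a deterministic statement about whole paths.

Fix a closed ball $K$, and $L\ge1$ such that on $K$ the function $f$ is $L$-Lipschitz and $D$ is bounded by $L$. For $T>0$ and an interval $J$, write $\langle J\rangle=\max(|J|,T)$.

**Definition 2.1.** A *$T$-trajectory* on a compact interval $I$ consists of measurable maps $y(t)\in K$ and $g(t)\in D(y(t))$, symmetric matrices $Q(t)$ with eigenvalues in $[1/L,L]$, and a nondecreasing $\nu:I\to[0,1]$. For every $J=[s,t]\subset I$, we require $|y(t)-y(s)|\le L\langle J\rangle$ and
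$$\Big|Q(s)(y(t)-y(s))+\int_Jg\Big|\le\sqrt{T\langle J\rangle}+(\nu(t)-\nu(s))\operatorname{diam}y(J).\tag{3}$$

**Theorem 2.2.** Let Assumption 1.1 hold and let $a\in(0,1)$. There are $A,M\ge1$, depending only on $f,D,K,L,a$, such that for every $T>0$, every $T$-trajectory and every $J=[s,t]\subset I$,
$$f(y(t))-f(y(s))\le R(J):=AT^{1-a}\langle J\rangle^a,\tag{4}$$
$$|y(t)-y(s)|^2\le M\langle J\rangle E(J),\qquad E(J):=\operatorname{osc}_J(f\circ y)+R(J).\tag{5}$$

A gradient flow satisfies these inequalities with $R=0$. The theorem says that noise of strength $T$, together with a unit change of metric, costs little more than $T$ in energy.

### 2.2 Convergence of the last iterate

Let $\mathcal B$ be the event that $(x_k)$ is bounded.

**Condition 1.** There are $\gamma\in(\frac12,1)$ and $0\le\omega<2\gamma-1$ such that:

- the step sizes are deterministic, positive and nonincreasing, with $\sum_k\eta_k=\infty$ and $\eta_k=O(k^{-\gamma})$;
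- almost surely on $\mathcal B$, the eigenvalues of $Q_k$ stay in a compact subset of $(0,\infty)$, and $\sum_{j\le k}\|Q_j-Q_{j-1}\|=O(k^\omega)$.

**Theorem 2.3.** Let Assumptions 1.1 and 1.2 and Condition 1 hold. Almost surely on $\mathcal B$, the iterates of (2) converge to a critical point $x_\infty$. For some $\zeta>0$, which may depend on the run,
$$|f(x_k)-f(x_\infty)|=O(t_k^{-1-\zeta}),\qquad|x_k-x_\infty|=O(t_k^{-\zeta/2}).$$

*Outline of the proof.* The iterations between $k$ and $2k$ last a time $O(k^{1-\gamma})$. They split into $O(k^\omega)$ windows, on each of which the metric varies by at most one. Each window is a $T$-trajectory with $T\approx k^{-\gamma}$, so noise supplies energy of about $k^{\omega-\gamma}$ in total. By (5), this produces a displacement of about $(k^{1-\gamma}k^{\omega-\gamma})^{1/2}$, which is summable over dyadic $k$ exactly when $\omega<2\gamma-1$. A separate argument controls the energy released by $f$. The full proof is in Appendix C.

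**Corollary 2.4.** Let Assumptions 1.1 and 1.2 hold, and let $\eta_k=\eta k^{-\gamma}$ with $\eta>0$ and $\frac12<\gamma\le1$. The conclusions of Theorem 2.3 hold for:

- Adam and RMSProp, if $\rho_k=O(k^{-\delta})$ with $\delta\le1$ and $2\gamma+\delta>2$;
- AMSGrad with any $(\rho_k)$, and SGD and SHB.

The usual bias corrections may be included. For $\gamma<1$, we get in particular $f(x_k)-f(x_\infty)=o(k^{-(1-\gamma)})$.

## 3 Non-convergence of Adam below the threshold

**Theorem 3.1.** Let $\frac12<\gamma<1$, $0<\delta\le2-2\gamma$, $\beta\in[0,1)$ and $\varepsilon>0$. There are eight locally Lipschitz losses on $\mathbb R^4$ with convex average $f$, satisfying Assumptions 1.1 and 1.2 under uniform sampling, and an initial state, with the following property. Run Adam from this state at index $k_0$, with $\eta_k=k^{-\gamma}$ and $\rho_k=k^{-\delta}$. With probability tending to one as $k_0\to\infty$,
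$$(x_k)\text{ is bounded},\qquad f(x_k)\to\min f,\qquad(x_k)\text{ does not converge}.$$
The losses are semialgebraic if $\delta/\gamma$ is rational. If $\delta=\gamma$, then $f$ is quadratic and the losses are piecewise polynomial.

Together with Corollary 2.4, this shows that for $\frac12<\gamma\le1$ and $0<\delta\le1$,
$$\boxed{\text{bounded runs of Adam converge a.s. on all tame problems}\iff\sum_k\eta_k\sqrt{\rho_k}<\infty.}$$
For $\rho_k=\eta_k$, the condition reads $\gamma>2/3$.

The mechanism is as follows. Noise keeps the iterate oscillating across a valley of minimizers, with amplitude $\eta_k/\sqrt{\rho_k}$ and period $1/\rho_k$. A kink in the sampled losses makes the second moment differ on the two sides. The preconditioner lags behind, so the iterate leaves the valley along one direction and returns along another. Each oscillation shifts it along the valley by an amount comparable to the amplitude.

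The example uses the kink, and we do not determine the threshold when every sampled loss is smooth. Our positive results are conditional on boundedness, and their constants are not explicit.

# Appendix

Section A proves Proposition 1.3 and Corollary 2.4. Section B constructs the vector fields used in Section C to prove Theorems 2.2 and 2.3. Section D proves Theorem 3.1 and is independent of B and C.

## A Proofs of Proposition 1.3 and Corollary 2.4

*Proof of Proposition 1.3.* We have $Q_k(x_{k+1}-x_k)=-\eta_km_k$ and $m_k=\hat g_k-\frac\beta{1-\beta}(m_k-m_{k-1})$. Sum the first identity over $i\le k<j$, and apply summation by parts to its left side. ∎

*Proof of Corollary 2.4.* On $\mathcal B$, the sequences $\hat g_k$ and $v_k$ are bounded, so $\varepsilon I\preceq Q_k\preceq CI$. For Adam, $\sqrt{v_k}\ge(1-\rho_k)\sqrt{v_{k-1}}$. Hence each diagonal entry of $Q_k$ decreases by at most $C\rho_k$ at step $k$. The total increase of a bounded sequence is at most its total decrease plus a constant, so
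$$\sum_{j\le k}\|Q_j-Q_{j-1}\|\le C\Big(1+\sum_{j\le k}\rho_j\Big).$$
Condition 1 holds with any $\omega\in(1-\delta,2\gamma-1)$, after slightly lowering $\gamma$ if $\gamma=1$. For AMSGrad the entries are monotone, and we take $\omega=0$. Bias corrections multiply $\sqrt{v_k}$ and $Q_k$ by monotone factors bounded away from $0$ and $\infty$, which preserves these bounds. ∎

## B Lipschitz vector fields from tame geometry

We use $C^1$ cell decomposition, uniform finiteness and definable choice (van den Dries and Miller, 1996), and the following results. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. "Almost all $n$" and limits in $n$ refer to $\mathcal U$.

**(F1)** (Miller, 1994a.) Near $0^+$, a definable function is either zero or asymptotic to $ce^r$ with $c\ne0$, where $e$ is the variable.

**(F2)** If the sets $O_n\subset\mathbb R^m$ belong to one definable family, then $\{o:\lim_n\operatorname{dist}(o,O_n)=0\}$ is definable. This is the definability of Hausdorff limits (Marker and Steinhorn, 1994; Lion and Speissegger, 2004), applied after mapping $\mathbb R^m$ semialgebraically onto an open cube.

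**(F3)** (Fefferman and Shvartsman, 2018, Theorem 1.2.) Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every subset of at most $2^d$ points has a $\Lambda$-Lipschitz selection, then the whole space has a $C_d\Lambda$-Lipschitz selection.

Estimates like the next one underlie Lipschitz stratifications (Parusiński, 1994; Nguyen and Valette, 2016), which Lai and Song (2025) applied to subgradient sequences. We combine it with (F3) instead.

**Lemma B.1.** Let $(\psi_p)$ be a definable family of real functions on a compact interval $S$, and let $\sigma>0$. There is $C$ such that, for every $p$, the derivative exists and satisfies $|\psi_p'|\le C|\psi_p|$ outside a set of measure at most $\sigma$.

*Proof.* By uniform finiteness, there is $N$, independent of $p$ and $C$, such that the exceptional set consists of finitely many points and at most $N$ intervals on which $\psi_p$ is $C^1$ and nonzero. If the lemma fails, we can choose, definably in $C$, a parameter $p$ and an interval $[s_1,s_2]$ of length $\sigma/2N$ on which $\psi_p$ is $C^1$, nonzero, and satisfies $|\psi_p'|>C|\psi_p|$. The larger of $|\psi_p(s_2)/\psi_p(s_1)|$ and its inverse is then a definable function of $C$ that is at least $\exp(C\sigma/2N)$. This contradicts polynomial boundedness. ∎

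For $y^\circ\in K$ and $\ell,H>0$, define the rescaled graph
$$\Gamma=\Big\{\Big(\frac{y-y^\circ}{\ell},\ \frac{f(y)-f(y^\circ)}{H},\ \frac\ell Hg\Big):y\in K,\ g\in D(y)\Big\}.\tag{6}$$
These sets form a definable family. By (1), a definable curve $(x,z,G)$ in $\Gamma$ satisfies $z'=\langle G,x'\rangle$ outside a finite set.

Fix a sequence $\Gamma_n$ of such sets. Call $e=(u,h)\in\mathbb R^d\times\mathbb R$ *admissible* at $q=(x^\circ,z^\circ)$ if there is $\Lambda$ with the following property. For every $\alpha>0$ and almost all $n$, there is $w:\Gamma_n\to\mathbb R^d$ such that, for all $p=(x,z,G)$ and $\bar p=(\bar x,\bar z,\bar G)$ in $\Gamma_n$,
$$|w(p)-w(\bar p)|\le\Lambda|x-\bar x|,\quad|w(p)-u|\le\Lambda|x-x^\circ|+\alpha,\quad|\langle w(p),G\rangle-h|\le\Lambda|z-z^\circ|+\alpha.\tag{7}$$
Such a $w$ depends only on $x$. The admissible vectors at $q$ form a linear space.

**Lemma B.2.** There is a finite partition of $\mathbb R^{d+1}$ into $C^1$ cells such that every tangent vector to a cell is admissible at its base point.

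*Proof.* **Admissibility is definable.** Let $O_n$ be the set of $(q,e,\Lambda,\alpha)$, with $\Lambda,\alpha>0$, for which (7) has no solution on some $2^d$-tuple of points of $\Gamma_n$. By the triangle inequality,
$$(\bar q,\bar e,\bar\Lambda,\bar\alpha)\in O_n,\quad\Lambda\le\bar\Lambda,\quad\alpha+\Lambda|q-\bar q|+|e-\bar e|\le\bar\alpha\quad\Longrightarrow\quad(q,e,\Lambda,\alpha)\in O_n.\tag{8}$$
Let $O$ be the closed definable limit set from (F2). By (F3) and (8), $e$ is not admissible at $q$ if and only if for every $\Lambda>0$ there is $\alpha>0$ with $(q,e,\Lambda,\alpha)\in O$. This is a definable condition.

**Curves.** Let $c=(c_x,c_z)$ be a definable $C^1$ curve. We claim that $c'(s)$ is admissible at $c(s)$ for all but finitely many $s$. Otherwise admissibility fails throughout a compact interval $S$ of positive length.

Whenever $(c(s),c'(s),\Lambda,\alpha)$ is obstructed in a set (6), choose an obstructing tuple $(x_i,z_i,G_i)(s)$, definably in $s,\Lambda,\alpha$ and the parameters of (6). Set it to zero elsewhere. Apply Lemma B.1 to the coordinates of $x_i-x_j$, $x_i-c_x$ and $z_i-c_z$. We obtain a constant $C$, independent of all the parameters, for which the exceptional sets have total measure at most $|S|/4$. Take $\Lambda=C$.

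The compact definable sets $S_j=\{s\in S:(c(s),c'(s),2\Lambda,1/j)\in O\}$ increase to $S$, so one of them has measure greater than $|S|/2$. By (8) and compactness, there is an $n$ such that $(c(s),c'(s),\Lambda,1/2j)\in O_n$ for all $s\in S_j$. Choose $s$ in the interior of $S_j$, outside the exceptional sets, at which the chain rule holds for the chosen tuple. Then the vectors $w_i=x_i'(s)$ solve (7) on that tuple, because $\langle w_i,G_i\rangle=z_i'(s)$. This is a contradiction.

**Cells.** We partition any definable set, by induction on its dimension. Decompose it into $C^1$ cells, and parametrize a cell of dimension $j$ by an open subset of $\mathbb R^j$. By the claim, the definable set where a given coordinate vector field is not admissible has empty interior. The union of these sets therefore has dimension less than $j$, and induction applies to it. On the rest of the cell, all tangent vectors are admissible. Decompose that rest into cells. ∎

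**Lemma B.3.** For every $c\in\mathbb R$ there are $\kappa,e_0\in(0,1)$, $\theta\in(\frac12,1)$ and $C$ with the following property. For each $e\in(0,e_0]$, there is a $C/e$-Lipschitz field $w$ on $K_e=\{y\in K:|f(y)-c-e|\le\kappa e\}$ such that
$$|w|\le Ce^{-\theta},\qquad\langle w(y),g\rangle\ge\tfrac12\quad\text{for all }y\in K_e,\ g\in D(y).$$

*Proof.* Treat $\kappa$ as a variable. Call $(e,\kappa,r)$ *blocked* if there are $2^d$ pairs $(y_i,g_i)$, with $y_i\in K_e$ and $g_i\in D(y_i)$, for which no vectors $w_i$ satisfy
$$|w_i|\le r,\qquad\langle w_i,g_i\rangle\ge\tfrac12,\qquad|w_i-w_j|\le|y_i-y_j|/(\kappa e).$$
Let $r(e,\kappa)$ be half the supremum of the blocked $r\in(0,1/e]$, with $\sup\emptyset=0$. Where it is positive, choose definably a tuple that blocks $r(e,\kappa)$.

Let $\psi(e,\kappa)$ range over the coordinates of $y_i-y_j$ and over $f(y_i)-c-e$, extended by zero. Apply Lemma B.1 to $s\mapsto\psi(se,\kappa)$ on $[1,2]$. It gives $C_0\ge1$, independent of $\kappa$, such that all the inequalities $|\partial_e\psi|\le C_0|\psi|/e$ hold together at arbitrarily small $e$. By o-minimality, for each $\kappa$ they hold for all small $e$. Fix $\kappa=1/(2C_0)$.

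Either $r(e,\kappa)=0$ for all small $e$, or it is positive for all small $e$. In the second case, the vectors $w_i=\partial_ey_i$ satisfy the Lipschitz constraint, and $\langle w_i,g_i\rangle=\partial_ef(y_i)\ge1-C_0\kappa=\frac12$. Hence $r(e,\kappa)<\max_i|\partial_ey_i|$. The curves $y_i$ are bounded, so (F1) gives $|\partial_ey_i|=O(e^{-\theta})$ for some $\theta\in(\frac12,1)$.

In both cases $(e,\kappa,Ce^{-\theta})$ is not blocked for some $C$ and all small $e$. Apply (F3). ∎

## C Proofs for Section 2

### C.1 Proof of Theorem 2.2

Suppose that a $T$-trajectory satisfies (4) and (5) with some $A,M\ge1$. Applying (4) on both sides of each point of $J=[s,t]$, and using (3) and (5), gives
$$T\le E(J)\le f(y(s))-f(y(t))+3R(J),\qquad\operatorname{diam}y(J)+\Big|\int_Jg\Big|\le C\sqrt{M\langle J\rangle E(J)}.\tag{9}$$
In (9) and the next lemma, $C$ depends only on $L$ and $a$. The lemma follows the dyadic argument of Young (1936).

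**Lemma C.1.** For such a trajectory, if $|J|\ge T$ and $w$ is $\Lambda$-Lipschitz on $y(J)$, then
$$\Big|\int_J\langle w(y),g\rangle-\Big\langle w(y(s)),\int_Jg\Big\rangle\Big|\le C\Lambda M|J|E(J).$$

*Proof.* Put $\Phi(J')=\langle w(y(\min J')),\int_{J'}g\rangle$. Bisect $J$ repeatedly until the pieces have length in $[T,2T)$. By (9), bisecting $J'$ changes the sum of the $\Phi$ by at most $C\Lambda M|J'|E(J')$. The first part of (9) telescopes over the $2^j$ intervals of level $j$, so
$$\sum_{J'}|J'|E(J')\le2^{-j}|J|\big(\operatorname{osc}_J(f\circ y)+3\cdot2^{j(1-a)}R(J)\big)\le3\cdot2^{-ja}|J|E(J).$$
This is summable in $j$. On a final piece, $\Phi(J')$ differs from $\int_{J'}\langle w(y),g\rangle$ by at most $2L^2\Lambda T|J'|$. Since $T\le E(J)$, the lemma follows. ∎

**Lemma C.2.** Consider $T_n$-trajectories $y_n$ on $I_n=[0,\tau_n]$ that satisfy (4) and (5) with constants $A_n,M_n\ge1$. Suppose $\tau_n/T_n\to\infty$, and put $H_n=M_nE(I_n)$. Then
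$$\lim_n\Big[\frac{f(y_n(\tau_n))-f(y_n(0))}{H_n}+\frac{|y_n(\tau_n)-y_n(0)|^2}{2L\tau_nH_n}\Big]\le0.$$

*Proof.* **Rescaling.** Put $\ell_n=\sqrt{\tau_nH_n}$. For $t\in[0,1]$, define
$$X_n(t)=\frac{y_n(\tau_nt)-y_n(0)}{\ell_n},\quad W_n(t)=\frac{f(y_n(\tau_nt))-f(y_n(0))}{E(I_n)},\quad Z_n=\frac{W_n}{M_n},\quad G_n(t)=\frac{\ell_n}{H_n}g_n(\tau_nt).$$
Then $(X_n,Z_n,G_n)$ takes values in a set $\Gamma_n$ of the form (6), and $|X_n|,|W_n|\le1$. Also $T_n/H_n\le(T_n/\tau_n)^a\to0$. Let $X,W,Z,Q,\nu$ be the pointwise limits along $\mathcal U$, with time rescaled in $Q_n$ and $\nu_n$ as well.

By (4), both $W(t)-W(s)$ and $Z(t)-Z(s)$ are at most $(t-s)^a$ for $s<t$. Being bounded, $W$ therefore has one-sided limits everywhere, and is continuous outside a countable set. For $J=[s,t]$, put $\Omega=\Omega(s,t)=W(s)-W(t)+3(t-s)^a\le5$. By (9) and (5),
$$\lim_n\frac{E(\tau_nJ)}{E(I_n)}\le\Omega,\qquad\lim_n\operatorname{osc}_JZ_n\le\Omega,\qquad\lim_n(\operatorname{diam}X_n(J))^2\le(t-s)\Omega.$$

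**The limit equation.** Let $(u,h)$ be admissible at $(X(s),Z(s))$ with constant $\Lambda$. Take fields $w_n$ as in (7). After rescaling, Lemma C.1 and (3) read
$$\Big|\int_J\langle w_n(X_n),G_n\rangle-\Big\langle w_n(X_n(s)),\int_JG_n\Big\rangle\Big|\le C\Lambda(t-s)\frac{E(\tau_nJ)}{E(I_n)},$$
$$\Big|Q_n(s)(X_n(t)-X_n(s))+\int_JG_n\Big|\le\sqrt{T_n/H_n}+(\nu_n(t)-\nu_n(s))\operatorname{diam}X_n(J).$$
Insert (7), take the limit in $n$, and let $\alpha\to0$. For every $t>s$ we obtain
$$\big|\langle u,Q(s)(X(t)-X(s))\rangle+h(t-s)\big|\le|u|(\nu(t)-\nu(s))\sqrt{(t-s)\Omega}+C\Lambda(t-s)\Omega.\tag{10}$$

**Local descent.** Take the partition of Lemma B.2, and let $Y$ be the cell containing $(X(s),Z(s))$. For all but countably many $s\in[0,1)$, the function $W$ is continuous at $s$, and there are times $s_m\downarrow s$ with $(X(s_m),Z(s_m))\in Y$. Indeed, a subset of $\mathbb R$ has only countably many points isolated from the right. Fix such an $s$. Then $\Omega(s,s_m)\to0$.

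By (10), the vector $(0,1)$ is not admissible at $(X(s),Z(s))$. Hence $Y$ is the graph of a $C^1$ function $\varphi$ over a cell $Y'\subset\mathbb R^d$. Put $\lambda(t)=t+\nu(t)$ and
$$V_m=\frac{X(s_m)-X(s)}{\lambda(s_m)-\lambda(s)},\qquad\vartheta_m=\frac{s_m-s}{\lambda(s_m)-\lambda(s)}\in(0,1].$$
For every $u$ tangent to $Y'$ at $X(s)$, (10) gives $\langle u,Q(s)V_m\rangle+\vartheta_m\,d\varphi(u)\to0$. The component of $V_m$ normal to $Y'$ is $o(|V_m|)$, and $Q(s)$ is positive definite. Therefore $V_m$ is bounded.

Along a subsequence, $V_m\to V$ and $\vartheta_m\to\vartheta\in[0,1]$, where $V$ is tangent to $Y'$ and $\langle V,Q(s)V\rangle+\vartheta\,d\varphi(V)=0$. If $\vartheta=0$, then $V=0$. In either case,
$$\frac{Z(s_m)-Z(s)}{\lambda(s_m)-\lambda(s)}\to d\varphi(V)\le-\frac{|V|^2}{L}.$$

**Integration.** Let $p\in\mathbb R^d$, $b>L|p|^2/4$, and $\chi=Z+\langle p,X\rangle-b\lambda$. We have just shown that for all but countably many $s$, there is $t>s$ with $\chi(t)<\chi(s)$. Moreover,
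$$\chi(t)-\chi(s)\le(t-s)^a+|p|\sqrt{5(t-s)}\qquad(s<t).$$
Suppose $\chi(1)>\chi(0)$. For each $c$ strictly between these values, put $s_c=\sup\{t:\chi(t)\le c\}$. The one-sided bound gives $s_c<1$ and $\chi(s_c)=c$, while $\chi>c$ on $(s_c,1]$. There are uncountably many such points, which is a contradiction.

Thus $Z(1)+\langle p,X(1)\rangle\le b(\lambda(1)-\lambda(0))\le2b$. Let $b\downarrow L|p|^2/4$ and take $p=X(1)/L$. This gives $Z(1)+|X(1)|^2/2L\le0$. ∎

*Proof of Theorem 2.2.* Each individual trajectory satisfies (4) and (5) with some finite constants, because $y$ and $f\circ y$ are bounded. We must bound the best constants. Write $\Delta$ for the increment over an interval.

First, there is $M_0\ge1$ such that (4) with any $A\ge1$ implies (5) with $(A,M_0)$. Otherwise take trajectories whose best constants $M_n$ tend to infinity, and intervals $I_n$ with $|\Delta y_n|^2\ge\frac12M_n\langle I_n\rangle E(I_n)$. Since $|\Delta y_n|\le L\langle I_n\rangle$ and $E(I_n)\ge T_n$, we have $|I_n|/T_n\to\infty$. In Lemma C.2, the first term tends to zero and the second is at least $1/4L$. This is a contradiction.

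Second, suppose that the best constants $A_n$ in (4) tend to infinity. Choose $I_n$ with $\Delta f\ge\frac12R(I_n)$. Since $\Delta f\le L^2\langle I_n\rangle$, again $|I_n|/T_n\to\infty$. By (9), $E(I_n)\le3R(I_n)\le6\Delta f$. Apply Lemma C.2 with $M_n=M_0$. Its first term is at least $1/6M_0$, another contradiction. ∎

### C.2 Proof of Theorem 2.3

Apply the Azuma–Hoeffding inequality and the Borel–Cantelli lemma to $\xi_k\mathbf 1_{|x_k|\le N}$, for each integer $N$. Almost surely on $\mathcal B$, there is $C$ such that
$$\Big|\sum_{k=i}^{j-1}\eta_k\xi_k\Big|\le C\sqrt{\eta_i(t_j-t_i)\log i}\qquad\text{for all large }i\text{ and }i<j\le2i.\tag{11}$$
Fix such a run, on which Condition 1 also holds. The rest of the proof is deterministic, and constants may depend on the run. Choose a ball $K$ containing the iterates. On $[t_k,t_{k+1})$, put $y(t)=x_k$ and $g(t)=g_k$.

**Step 1: windows.** Split the block of indices $[2^r,2^{r+1}]$ greedily into windows $[i_0,i_1]$ with $\sum_{i_0<k<i_1}\|Q_k-Q_{k-1}\|\le1$. Consecutive windows share an endpoint. There are $O(2^{r\omega})$ windows in the block.

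On the time interval $[t_{i_0},t_{i_1}]$, let $Q(t)=Q_k$ for $t\in[t_k,t_{k+1})$, and let $\nu$ be the accumulated variation of $Q$. Extend both by their left limits at $t_{i_1}$. Since $m_k$ is bounded and $\eta_k$ is nonincreasing, the last sum in Proposition 1.3 is $O(\eta_i)$. Rounding times to grid points also costs $O(\eta_i)$. Hence Proposition 1.3 and (11) show that, for large $L$, each window is a $T$-trajectory with $T=Cr2^{-r\gamma}$.

By Theorem 2.2, a window $I$ in block $r$ has $R(I)\le Cr2^{-r(\gamma-a)}$. Let $B(s)$ be the sum of $R(I)$ over the windows that end after time $s$. We have $t_{2^{r+1}}=O(2^{r(1-\gamma)})$ and $\gamma-\omega>1-\gamma$. For $a$ small enough, it follows that
$$B(s)=O(s^{-\mu})\quad\text{for some }\mu>1.$$

**Step 2: summing over windows.** Let $s$ be large. Cut $J=[s,t]$ into its intersections $J_i$ with the windows, and put $\Delta(J)=f(y(s))-f(y(t))+3B(s)$. By (4) and (9),
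$$f(y(t))\le f(y(s))+B(s),\qquad\operatorname{osc}_J(f\circ y)\le\Delta(J),\qquad\sum_iE(J_i)\le\Delta(J).\tag{12}$$
Also $\sum_i\langle J_i\rangle\le|J|+B(s)$. Thus (9) and the Cauchy–Schwarz inequality give
$$|y(t)-y(s)|+\Big|\int_Jg\Big|\le C\sqrt{(|J|+B(s))\Delta(J)}.\tag{13}$$
By (12), $f(y(t))$ has a limit $c$, and $e(t):=f(y(t))-c\ge-B(t)$.

**Step 3: the values cannot stall.** Take $\kappa,e_0,\theta$ from Lemma B.3. We claim that there are $\kappa_1\in(0,\kappa]$ and $C_1$ such that, if $e=e(s)\in(0,e_0]$,
$$\Delta(J)\le\kappa_1e\quad\Longrightarrow\quad|J|\le C_1e^{1-2\theta}.\tag{14}$$
Indeed, $y(J)\subset K_e$ by (12). If $|J_i|\ge T$, apply Lemma C.1 and (9) to the field of Lemma B.3:
$$\tfrac12|J_i|\le Ce^{-\theta}\sqrt{|J_i|E(J_i)}+C|J_i|E(J_i)/e.$$
For small $\kappa_1$, the last term is at most $|J_i|/4$, so $|J_i|\le Ce^{-2\theta}E(J_i)$. This also holds when $|J_i|<T$, because $T\le E(J_i)$. Summing over $i$ proves (14).

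**Step 4: rates.** Choose $\zeta>0$ and $b<1$ with $1+\zeta<\mu$ and $(1+\zeta)(2\theta-1)<b$. Let $t$ be large, and suppose that $e(s)>t^{-1-\zeta}$ throughout $[t,2t]$. Then $t^b>C_1e(s)^{1-2\theta}$ on that interval, so (14) yields
$$e(s+t^b)\le(1-\kappa_1)e(s)+3B(s)\le(1-\kappa_1/2)e(s).$$
Iterating $\lfloor t^{1-b}\rfloor$ times contradicts the supposition. So $e(s)\le t^{-1-\zeta}$ somewhere in $[t,2t]$, and (12) gives $e(2t)\le t^{-1-\zeta}+B(t)$. Therefore $|e(t)|=O(t^{-1-\zeta})$.

Now (13) gives $\operatorname{diam}y([t,2t])=O(t^{-\zeta/2})$. Summing over dyadic intervals proves convergence to a point $x_\infty$, at the stated rate. Finally, (13) gives $\int_t^{t+1}g\to0$. Since $D$ is locally bounded with closed graph, $0\in\operatorname{conv}D(x_\infty)$. ∎

## D Proofs for Section 3

### D.1 The losses

Write $x=(z,w)\in\mathbb R^2\times\mathbb R^2$ and $y=w-z$. Put
$$p=\frac{2\gamma}{2\gamma-\delta}>1,\qquad b(z)=(4-|z|^2)z+(-z_2,z_1),$$
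and choose polynomials $H_1,H_2$ with $\partial_iH_i=b_i$. For $s\in\{\pm1\}^3$, define
$$f(x)=\frac{|y_1|^p+|y_2|^p}{p},\qquad f_s(x)=f(x)+s_0M(y_1+y_2)+\sum_{i=1}^2s_i\big(|y_i|+H_i(z)\big).$$
The average of the $f_s$ is the convex $C^1$ function $f$. We take $\operatorname{sign}(0)=1$ as the derivative of $|\cdot|$ at zero. The assumptions hold with $D=\{\nabla f\}$.

Fix $i\in\{1,2\}$, let $i'$ be the other index, and drop $i$ where possible. Put $\sigma=\operatorname{sign}(y_i)$ and $\phi(y)=\operatorname{sign}(y)|y|^{p-1}$. The $w_i$ and $z_i$ coordinates of the stochastic gradient are
$$\hat g^w=\phi(y)+s_0M+s_i\sigma,\qquad\hat g^z=-\phi(y)-s_0M+s_i(b_i-\sigma)+s_{i'}\partial_iH_{i'}.$$
With $q(z)=M^2+1+b_i^2+(\partial_iH_{i'})^2$, we have
$$\mathbb E[\hat g^z+\hat g^w]=0,\qquad\mathbb E(\hat g^w)^2=M^2+1+\phi(y)^2,\qquad\mathbb E(\hat g^z)^2=q(z)-2b_i(z)\sigma+\phi(y)^2.\tag{15}$$
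Choose $M$ so that all coordinates of $\hat g$ have modulus at least one on $\mathcal K=\{\|z\|_\infty\le4,\ \|y\|_\infty\le1\}$. Start with $z=w=(2,0)$, $m=0$, $v^w=M^2+1$ and $v^z=q(z)$. While the iterates stay in $\mathcal K$, all coordinates of $v_k$ lie in a fixed interval $[1,C]$.

### D.2 Proof of Theorem 3.1

Put $\ell_k=\eta_k/\sqrt{\rho_k}$, so that $\ell_k^p=\eta_k$. Fix $0<\kappa<\min(\delta,1-\delta,\gamma-\delta/2)$ and let $n_k=\lceil k^\kappa/\rho_k\rceil=o(k)$. Positive constants $c,C$ do not depend on $k_0$ and may change between lines. The notation $\tilde O$ hides powers of $\log k$. We treat $Q_k$ as a vector, and write $\mathbb E_k$ for expectation given $\mathcal F_k$.

Remove the momentum by setting $\tilde x_k=x_k-\frac\beta{1-\beta}\eta_{k-1}m_{k-1}/Q_{k-1}$. While the iterates stay in $\mathcal K$, we have $\eta_k/Q_k-\eta_{k-1}/Q_{k-1}=O(\eta_k\rho_k)$. Therefore
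$$\tilde x_k-x_k=O(\eta_k),\qquad\tilde x_{k+1}-\tilde x_k=-\eta_k\hat g_k/Q_{k-1}+O(\eta_k\rho_k).\tag{16}$$
Define $Y_k=\tilde y_k/\ell_k$ and $U_k=y_k/\ell_k=Y_k+O(\sqrt{\rho_k})$. Let $k_*$ be the first index at which $x_k\notin\mathcal K$, or $|Y_k|>\log^3k$ for one of the two values of $i$. All estimates below concern steps before $k_*$.

We use finitely many martingale difference sequences $(d_k)$. Each is set to zero from $k_*$ on and has a deterministic bound $|d_k|\le\bar d_k$. By the Azuma–Hoeffding inequality and a union bound, with probability tending to one as $k_0\to\infty$, all of them satisfy
$$\Big|\sum_{k=j}^{n-1}d_k\Big|\le\log n\,\Big(\sum_{k=j}^{n-1}\bar d_k^2\Big)^{1/2}\qquad\text{for all }k_0\le j<n.\tag{17}$$
We work on this event, with $k_0$ large.

**Step 1: motion across the valley.** Put $r_k=1/Q^z_{k-1}+1/Q^w_{k-1}\in[c,C]$. We have $\eta_k\phi(y_k)=\rho_k\ell_k\phi(U_k)$, and $\ell_{k+1}/\ell_k=1+O(1/k)$. Using (16) and the local Hölder continuity of $\phi$, we obtain
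$$Y_{k+1}-Y_k=-\rho_kr_k\phi(Y_k)+\sqrt{\rho_k}\,N_k+O(\rho_kk^{-c}).\tag{18}$$
Here $N_k$ is a bounded martingale difference. Its conditional variance $\varsigma_k$ lies in $[c,C]$, with the lower bound supplied by $s_0$.

An excursion of $|Y|$ above $1$ starts below $2$ and keeps its sign. If it runs from $j$ to $n$, put $S=\sum_{k=j}^{n-1}\rho_k$. Then (17) and (18) give
$$|Y_n|\le2-cS+C\sqrt S\log n\le C\log^2n.$$
Thus $y_k=\tilde O(\ell_k)$, and stopping can only be caused by $\|z\|_\infty>4$. By (16) and (17), over at most $n_k$ steps starting or ending at $k$, the variable $z$ moves by
$$\tilde O\big(n_k\rho_k\ell_k+\eta_k\sqrt{n_k}\big)=\tilde O(\ell_kk^\kappa)=O(k^{-c}).\tag{19}$$

**Step 2: the memory of Adam.** Define $A_{k_0-1}=0$ and $A_k=(1-\rho_k)A_{k-1}+\rho_k\sigma_k\in[-1,1]$. We claim that
$$v^w_k=M^2+1+O(k^{-c}),\qquad v^z_k=q(z_k)-2b_i(z_k)A_k+O(k^{-c}).\tag{20}$$
To see this, unroll the recursion for $v_k$. Terms older than $n_k$ steps have total weight at most $\exp(-k^\kappa)$. In the remaining terms, replace $\hat g_j^2$ by its conditional mean (15). By (17) and summation by parts, this costs $\tilde O(\rho_k\sqrt{n_k})=O(k^{-c})$. By Step 1, dropping $\phi(y_j)^2$ and replacing $z_j$ by $z_k$ also cost $O(k^{-c})$. The initial values were chosen to agree with (20).

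**Step 3: motion along the valley.** Let $P_k=Q_k^w/(Q_k^z+Q_k^w)$. This is a smooth function of $(v_k^z,v_k^w)$, and $-\partial P/\partial v^z\in[c,C]$. Define $X_k=\tilde z_k+P_{k-1}\tilde y_k$ in coordinate $i$, so that $X_k-z_k=\tilde O(\ell_k)$. By (16),
$$X_{k+1}-X_k=-\eta_k\frac{\hat g_k^z+\hat g_k^w}{Q^z_{k-1}+Q^w_{k-1}}+(P_k-P_{k-1})y_k+O(\eta_k\rho_k).$$
The first term has conditional mean zero. Expand $P_k-P_{k-1}$ to first order, and use (15) and (20). This gives
$$\mathbb E_k[X_{k+1}-X_k]=\rho_k\ell_k\big(\lambda_kb_i(z_k)\Psi_k+O(k^{-c})\big),\tag{21}$$
where $\lambda_k=-2\,\partial P/\partial v^z\in[c,C]$ and
$$\Psi_k=U_k(\sigma_k-A_{k-1})=|U_k|(1-\sigma_kA_{k-1})\ge0.$$
The centered increments of $X$ are $O(\eta_k)$.

**Step 4: the drift does not vanish.** Consider a window $k\le j<k+n_k$ before $k_*$. Let $\langle\cdot\rangle$ denote the average over it with weights proportional to $\rho_j$. These weights sum to $(1+o(1))k^\kappa$ before normalization.

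Put $F(Y)=\sqrt{1+Y^2}$, and apply (18) to the three processes $Y_j^2$, $F(Y_j)$ and $A_{j-1}Y_j$. Each has total increment $\tilde O(1)$ over the window. By (17), its martingale part is $\tilde O(k^{\kappa/2})$. Taylor's formula therefore yields, respectively,
$$\langle2r|U|^p\rangle=\langle\varsigma\rangle+o(1),\qquad\langle r\phi(U)F'(U)\rangle=\tfrac12\langle\varsigma F''(U)\rangle+o(1),\qquad\langle\Psi\rangle=\langle rA\phi(U)\rangle+o(1),$$
where $A$ stands for $A_{j-1}$ and the errors are uniform as $k\to\infty$.

The first identity gives $\langle|U|^p\rangle\le C$. So at least half of the weight lies where $|U|$ is below a constant, and $\langle F''(U)\rangle\ge c$. Since $|F'|\le1$, the second identity gives $\langle r|U|^{p-1}\rangle\ge c_1>0$. The third can be rewritten as
$$\langle r|U|^{p-1}\rangle=\langle\Psi\rangle+\big\langle r(1-\sigma A)|U|^{p-1}\big\rangle+o(1).$$
For every $\alpha>0$ there is $C_\alpha$ with $|U|^{p-1}\le C_\alpha|U|+\alpha(1+|U|^p)$. Hence
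$$c_1\le(1+CC_\alpha)\langle\Psi\rangle+C\alpha+o(1).$$
Fixing $\alpha$ small shows that $\langle\Psi\rangle\ge c$.

Now sum (21) over the window. The martingale part and the difference $X-z$ contribute $\tilde O(\ell_kk^{\kappa/2})$, which is of lower order than $\ell_kk^\kappa$. By (19), $b_i$ changes by $o(1)$. Thus, for each $b_0>0$ and all $k$ beyond a threshold depending only on $b_0$ and the fixed parameters,
$$|b_i(z_k)|\ge b_0\quad\Longrightarrow\quad\operatorname{sign}(b_i(z_k))\,(z_{k+n_k,i}-z_{k,i})\ge cb_0\sum_{j=k}^{k+n_k-1}\eta_j\sqrt{\rho_j}.\tag{22}$$

**Step 5: boundedness and non-convergence.** Divide the run into consecutive windows. By (19), $z$ moves by at most $1/4$ within each of them.

If $\frac12\le\|z\|_\infty\le1$, a coordinate of largest modulus satisfies $b_iz_i\ge z_i^2$. By (22), $\|z\|_\infty$ increases over a window that starts there. If $|z_i|\ge3$ and $\|z\|_\infty\le4$, then $b_iz_i\le-11|z_i|$. By (22), $|z_i|$ decreases over a window that starts there.

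By induction, $\frac34\le\|z\|_\infty\le\frac{13}4$ at the start of every window. So $k_*=\infty$, and $\frac12\le\|z_k\|_\infty\le\frac72$ for all $k$. The iterates are bounded, and $y_k\to0$ gives $f(x_k)\to0=\min f$.

Suppose that $z_k\to z_\infty$. Then $z_\infty\ne0$. Since $\langle b(z),(-z_2,z_1)\rangle=|z|^2$, some $b_i(z_\infty)$ is nonzero. By (22), the coordinate $z_i$ moves in the same direction over every late window. Its total displacement is bounded below by a positive multiple of a tail of
$$\sum_j\eta_j\sqrt{\rho_j}=\sum_jj^{-\gamma-\delta/2}=\infty.$$
This contradicts boundedness, so the iterates do not converge. ∎
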